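\documentclass[]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\xb}{\overline{\mathbf{x}}}

\title{One Identity for Reconstruction Error and Shrinkage in Pair-wise Distances under Principal Component Analysis (PCA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives short, self-contained proofs of three theorems in a 2014 paper of Ibraheem: 1). The full PCA map is one-to-one, and a truncated one is not. 2). The full map preserves distances, and a truncated one never increases them. 3). The distance lost by a pair of points is at most the sum of their reconstruction errors. The third is the main theorem. I prove it by one identity, which writes the error minus the shrinkage as a weighted sum of three squares. The proof needs no lemma, no division into cases, and neither the triangle inequality nor the Cauchy--Schwarz inequality. It also gives the cases of equality. The ingredients are known, and the simplification is modest. It is measured among proofs that do not quote the triangle inequality, which is equivalent to the theorem.
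\end{abstract}

\section{Introduction: A review of PCA and of reconstruction}

I begin with the notation of \cite{ibr}. Throughout, $|\bv| = \sqrt{\bv^t\bv}$ is Euclidean length. Data vectors $\bx_1,\dots,\bx_N \in \mathbb{R}^n$ with mean $\xb$ have the covariance matrix
\begin{equation}
C_x = \frac{1}{N}\sum_{i=1}^{N}(\bx_i-\xb)(\bx_i-\xb)^t .
\end{equation}
Let $Q$ be an orthogonal matrix whose columns $\bq_1,\dots,\bq_n$ are eigenvectors of $C_x$, numbered so that those to be discarded come last. Let $\hat{Q}$ consist of the first $m<n$ columns. The full and the truncated PCA maps are
\begin{equation}
\by(\bx) = Q^t(\bx-\xb), \qquad \hat{\by}(\bx) = \hat{Q}^t(\bx-\xb).
\end{equation}
Only the orthogonality of $Q$ is used below. Thus $C_x$ may be any real symmetric matrix, $\xb$ may be any vector, and any eigenvectors may be discarded. From now on $\bx_i$ and $\bx_j$ are arbitrary points of $\mathbb{R}^n$, with images $\by_i,\by_j$ and $\hat{\by}_i,\hat{\by}_j$.

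The reconstruction error is written in \cite{ibr} as $|\bx_i-\hat{\by}_i|$. Since $\hat{\by}_i$ lies in $\mathbb{R}^m$, it must first be identified with a point $\bz_i$ of $\mathbb{R}^n$. One may append $n-m$ zeros to it, or one may take the usual PCA reconstruction
\begin{equation}\label{eq:recon}
\bz_i = \xb + \hat{Q}\hat{\by}_i .
\end{equation}
Both choices give
\begin{equation}\label{eq:iso}
|\bz_j-\bz_i| = |\hat{\by}_j-\hat{\by}_i| ,
\end{equation}
the second because $\hat{Q}^t\hat{Q}=I$. The main theorem will be proved for arbitrary points $\bz_i,\bz_j$. This covers both readings, as well as the extension to other transformations that is mentioned in \cite{ibr}.

\section{Full versus truncated PCA maps: two theorems and their proofs}

This section treats the first two theorems of \cite{ibr}. The arguments are standard, and the proof of the main theorem does not depend on them.

\begin{theorem}\label{thm:inj}
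The map $\by$ is one-to-one on $\mathbb{R}^n$, and the map $\hat{\by}$ is not.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Every $\bx$ is recovered as $\xb+Q\by(\bx)$. On the other hand, $\hat{Q}^t\bq_n=\mathbf{0}$, so $\hat{\by}(\bx+\bq_n)=\hat{\by}(\bx)$.
\end{proof}

Truncation can therefore merge two points. The next theorem says that it cannot move them apart.

\begin{theorem}\label{thm:dist}
For all $\bx_i,\bx_j\in\mathbb{R}^n$, we have $|\bx_j-\bx_i| = |\by_j-\by_i| \ge |\hat{\by}_j-\hat{\by}_i|$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
For $\bv=\bx_j-\bx_i$, the three vectors in the statement are $\bv$, $Q^t\bv$ and $\hat{Q}^t\bv$. Since $QQ^t=I$,
\[
|\bv|^2 = |Q^t\bv|^2 = |\hat{Q}^t\bv|^2+\sum_{k>m}(\bq_k^t\bv)^2 . \qedhere
\]
\end{proof}

This is the argument of \cite{ibr} in condensed form. The same splitting is used by Wan, Maung and Schweitzer \cite[Theorem 4]{wan}.

\section{An exact connection between reconstruction errors and shrinkages}

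I now turn to the main theorem, which limits how much distance a pair of points can lose. The idea is to travel from $\bx_i$ to $\bx_j$ by way of $\bz_i$ and $\bz_j$, and to compare the direction of each step with that of the straight route.

\begin{theorem}\label{thm:main}
For any points $\bx_i,\bx_j,\bz_i,\bz_j\in\mathbb{R}^n$, define the shrinkage and the total reconstruction error by
\[
d_{ij}=|\bx_j-\bx_i|-|\bz_j-\bz_i|, \qquad r_{ij}=|\bx_i-\bz_i|+|\bx_j-\bz_j| .
\]
Then $d_{ij}\le r_{ij}$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Write the three steps $\bz_i-\bx_i$, $\bz_j-\bz_i$, $\bx_j-\bz_j$ as $\ell_1\bu_1$, $\ell_2\bu_2$, $\ell_3\bu_3$, and their sum $\bx_j-\bx_i$ as $\ell\bu$, each being its length times a unit vector (any unit vector serves for length zero). Then
\begin{equation}\label{eq:main}
r_{ij}-d_{ij} \;=\; \sum_{k=1}^{3}\ell_k-\ell
\;=\; \sum_{k=1}^{3}\ell_k\,(1-\bu^t\bu_k)
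\;=\; \frac12\sum_{k=1}^{3}\ell_k\,|\bu_k-\bu|^2 \;\ge\; 0 ,
\end{equation}
because $\sum_k\ell_k\bu^t\bu_k=\bu^t(\ell\bu)=\ell$ and $|\bu_k-\bu|^2=2-2\bu^t\bu_k$.
\end{proof}

By Equation \ref{eq:iso}, this contains Theorem 3 of \cite{ibr}. There $r_{ij}$, a sum of two Euclidean lengths, is called an $L_1$ norm error. The bound also holds if each of these two lengths is replaced by the sum of the absolute values of the coordinates, since $\sum_k v_k^2\le(\sum_k|v_k|)^2$.

Equation \ref{eq:main} shows that $d_{ij}=r_{ij}$ exactly when all the non-zero steps have the same direction. For the reconstruction of Equation \ref{eq:recon}, the middle step lies in the span of the retained eigenvectors. The other two steps are orthogonal to that span, since $\hat{Q}^t(\bx_i-\bz_i)=\hat{\by}_i-\hat{\by}_i=\mathbf{0}$, and likewise for $j$. So when $r_{ij}>0$, equality holds if and only if $\bz_i=\bz_j$ and this point lies on the segment from $\bx_i$ to $\bx_j$. In particular, a non-zero bound is attained only by a pair that is merged as in Theorem \ref{thm:inj}.

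There is a reason for not quoting the triangle inequality: it is the theorem in another form. Two applications of it give
\begin{equation}\label{eq:quad}
|\bx_j-\bx_i|\le|\bx_j-\bz_j|+|\bz_j-\bz_i|+|\bz_i-\bx_i| ,
\end{equation}
which is the classical quadrilateral inequality, and is Theorem \ref{thm:main} rearranged. Conversely, the case $\bz_j=\bx_j$ of the theorem is the triangle inequality. Restricting to PCA does not remove this content. For any $\bv,\bw$ in the span of the discarded eigenvectors, the points $\xb-\bv$ and $\xb+\bw$ are both reconstructed as $\xb$, and the theorem reads $|\bv+\bw|\le|\bv|+|\bw|$. A proof that quotes the triangle inequality thus leaves all of its work to the quoted result.

With that work counted, the earlier proofs known to me run as follows. 1). The proof in \cite{ibr} rests on the reverse triangle inequality (misprinted there, but applied correctly). That rests on the triangle inequality, which is ordinarily derived from Cauchy--Schwarz. 2). The folklore proof, Equation \ref{eq:quad}, drops the first of these three auxiliary inequalities. 3). The classical proof that a straight path is shortest projects each step on $\bu$, and needs only Cauchy--Schwarz. Equation \ref{eq:main} uses no auxiliary inequality, only the expansion of a square.

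The third argument is the closest to the one above, and I owe to it the pairing with a unit vector. That device also underlies the work of Diaz and Metcalf \cite{diaz} and Dragomir \cite{drag} on the gap in the triangle inequality. The other ingredient is the formula $1-\bu^t\bu_k=\frac12|\bu_k-\bu|^2$, which Aldaz uses to prove Cauchy--Schwarz with an exact remainder; see \cite{ald08} and \cite[Equation 2]{ald13}. Equation \ref{eq:main} merges the two into a single computation, and I claim no priority for it as an identity about vectors.

\section{Conclusion}

Three results were proved in full: 1). Truncation destroys the injectivity of the PCA map. 2). The full map preserves distances, and truncation never increases them. 3). The shrinkage of a pair is at most its total reconstruction error. The last follows from one identity, which replaces a chain of three auxiliary inequalities and also gives the exact gap and the cases of equality.

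The claim of greater simplicity has two limits. Over the classical projection argument, the saving is only that Cauchy--Schwarz need not be stated and proved separately. And if the triangle inequality is granted free of charge, Equation \ref{eq:quad} is already a one-line proof, valid in every metric space, which I have not shortened.

\end{document}
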